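# Asymptotically Sharp Degree Limits on Cascading Failures in Large Time-Delay Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a large noisy consensus network can contain a failure when every agent has at most $d$ neighbors. Containment is measured by the cascade gain: the largest fraction of one agent's observed deviation that appears, at the same instant, in the conditional mean of another. We optimize over all stable, connected, undirected graphs with nonnegative weights and a uniform delay, and let the number of agents tend to infinity. Without delay, the best gain is exactly $1/(d-1)$ for $d\ge3$. With any positive delay, it is at most $2/(d(d-1))$, and as $d\to\infty$ it equals $(\kappa+o(1))/d^2$, where $\kappa=(1+\sin z^*)/2\approx0.8368$ and $z^*=\cos z^*$. Tuned regular expanders of girth at least seven attain this constant, and they retain it for every set of observed failures that leaves $d^4$ agents unobserved. We deduce the best achievable worst-pair Average Value-at-Risk after one failure, up to a factor $1+O(d^{-1/2})$. The improvement is specific to simultaneous deviations: in every sufficiently large network, the simultaneous gain and the gain one delay later add up to at least $1/(4d)$.

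## I. Introduction

When one member of a team is found far from consensus, the others become more likely to be far from it too. Liu, Pandey, Somarakis, and Motee [1] quantify this effect in time-delay consensus networks through a conditional Average Value-at-Risk (AV@R). They give an update law for newly observed failures, and lower bounds on risk that worsen with the delay.

Those bounds allow all-to-all communication. In a large team, each agent can usually maintain only a few links. It is then natural to ask how much of a failure must be passed on, and whether delay increases that amount.

We show that delay decreases it, by a factor proportional to the number of links per agent. With delay, the variance of a Laplacian mode has an interior minimum. Centering the spectrum there cancels the leading covariance between neighbors and leaves a smaller effect at distance two. The main difficulty is to prove that no design does asymptotically better. The modal variance is two-to-one, so irregular weights, cliques, and nearly unstable modes can all produce further cancellations.

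*Our Contributions:* For large undirected networks with nonnegative weights and maximum degree $d\ge3$, we obtain the following results.

- The best delay-free cascade gain is $1/(d-1)$ (Theorem 1).
- For every positive delay, the best gain is asymptotic to $\kappa/d^2$ as $d\to\infty$ (Theorems 2 and 4). The lower bound needs no regularity, girth, expansion, or stability margin. It yields the asymptotically best worst-pair AV@R after one failure (Corollary 1).
- On tuned expanders of girth at least seven, every coefficient of the mean update law is determined up to $O(d^{-3})$, provided $d^4$ agents remain unobserved (Theorem 3).
- A gain of order $1/d$ must appear either simultaneously or one delay later (Theorem 5).

*Relation to Prior Work:* The modal variance goes back to Küchler and Mensch [2] and was applied to networks in [3], [4]. Hunt, Korniss, and Szymanski [3] found its minimum. Ghaedsharaf et al. [5, Thm. 4.1] identified the minimizer $z^*$ and showed that a complete graph optimizes the $\mathcal H_2$ performance. Without delay, Yazıcıoğlu, Abbas, and Shabbir [6] bounded the variance in terms of the degree and showed that random regular graphs are nearly optimal. These results concern variances rather than the dependence between agents.

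The closest limits on cascading risk are [1, Thm. 5] and the distributionally robust bounds of [7]. The former applies to each pair of agents, does not involve the degree, and vanishes with the noise. Our limit concerns the worst pair and persists as the noise vanishes. We know of no earlier sharp limit on cascading risk under a degree constraint.

In delay-coupled systems, it is known that units joined through a relay can be more correlated at zero lag than adjacent units [8]; see also [9] for rings. Our optimal networks share this feature. The delay-free proof uses a radial test vector in the manner of Nilli's proof of the Alon–Boppana bound [10]; see [11] for weighted graphs. The delayed proof starts from the Moore count of vertices within distance two [12].

The proofs are collected in the appendix.

## II. Mathematical Notation

We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $M=I-\mathbf 1\mathbf 1^\top/n$. The pseudoinverse of $X$ is $X^\dagger$, an unmarked norm is Euclidean, and $x_+=\max(x,0)$. The letter $C$ denotes a positive absolute constant that may change between occurrences. Constants in $O(\cdot)$ are absolute unless indicated.

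Graphs are simple, connected, and undirected, with $n\ge3$ nodes and positive edge weights. The Laplacian $L=[l_{ij}]$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The neighbors of $i$ form the set $N(i)$, and $N[i]=N(i)\cup\{i\}$. For a $d$-regular graph, $P$ is the unweighted adjacency matrix divided by $d$.

We put $p=\pi/2$ and let $z^*\approx0.7391$ solve $z^*=\cos z^*$.

## III. Problem Statement

We use the rendezvous model of [1]. The vector $x_t$ of proposed meeting times and the vector $y_t$ of deviations from their average obey
$$
\mathrm dx_t=-Lx_{t-\tau}\,\mathrm dt+b\,\mathrm dB_t,\qquad y_t=Mx_t. \tag{1}
$$
Here $B_t$ is a standard Brownian motion in $\mathbb R^n$, $b>0$, and $\tau\ge0$.

**Assumption 1.** Every agent has at most $d$ neighbors, where $d\ge3$, and $\tau\lambda_n<\pi/2$.

Let $\mathbb L_\tau(n,d)$ be the set of Laplacians satisfying this assumption. For each of them, $y_t$ has a steady state $\bar y\sim\mathcal N(0,\Sigma)$. We write $\Sigma=[\sigma_{jk}]$ and $\sigma_k^2=\sigma_{kk}$. If agent $k$ is observed at a failure level $y_f>0$, the conditional mean of agent $j$ is $y_f\sigma_{jk}/\sigma_k^2$.

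**Definition 1.** The *cascade gain* of a network and the *best achievable gain* at degree $d$ are
$$
\gamma_\tau(L)=\max_{j\ne k}\frac{|\sigma_{jk}|}{\sigma_k^2},\qquad
\Gamma_\tau(d)=\liminf_{n\to\infty}\ \inf_{L\in\mathbb L_\tau(n,d)}\gamma_\tau(L).
$$

The *problem* is to find $\Gamma_\tau(d)$, the corresponding best risk, and networks that attain both.

Section IV recalls the required statistics. Section V establishes the lower bounds, and Section VI gives matching designs. Section VII considers the state one delay after the failure. Section VIII examines the roles of tuning and of the degree constraint.

## IV. Preliminary Results

### A. Steady-State Statistics

Define
$$
f(x)=\frac{\cos x}{2x(1-\sin x)},\qquad \psi(x)=\frac1{f(x)}=2x\tan\frac{p-x}{2}.
$$

**Lemma 1** ([4]; [1, Lemma 1]). *Under Assumption 1, $\Sigma=b^2\tau\,\psi(\tau L)^\dagger$ if $\tau>0$, and $\Sigma=\frac12b^2L^\dagger$ if $\tau=0$.*

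Rescaling $L$ shows that $\Gamma_\tau(d)$ is the same for all $\tau>0$.

We have $\psi(0)=\psi(p)=0$ and $(\log\psi)'=1/x-\sec x$. Thus $\psi$ increases up to $z^*$ and then decreases. Set
$$
\bar\psi=\psi(z^*)=2(1-\sin z^*),\qquad \underline f=1/\bar\psi\approx1.5319,\qquad \kappa=1-\frac{\bar\psi}4=\frac{1+\sin z^*}{2}.
$$

### B. Risk Measures

For a standard normal variable $\xi$ and $\varepsilon\in(0,1)$, let $F_\varepsilon(\mu,\sigma)$ be the AV@R of $|\mu+\sigma\xi|$, that is, the mean of its upper $\varepsilon$-tail. Since AV@R is coherent [13], $F_\varepsilon$ is convex and positively homogeneous. It is even in each argument, and hence nondecreasing in $|\mu|$ and $|\sigma|$. Also, $F_\varepsilon(\mu,0)=|\mu|$.

Given $\bar y_k=y_f$, the conditional AV@R of agent $j$ is
$$
\mathfrak A^{k,j}_\varepsilon=F_\varepsilon\Big(y_f\sigma_{jk}/\sigma_k^2,\ \sqrt{\sigma_j^2-\sigma_{jk}^2/\sigma_k^2}\Big).
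$$
The risk index of [1] is a nondecreasing function of this quantity. We denote its best achievable worst-pair value by
$$
\mathfrak A^*_\tau(d)=\liminf_{n\to\infty}\ \inf_{L\in\mathbb L_\tau(n,d)}\ \max_{j\ne k}\mathfrak A^{k,j}_\varepsilon .
$$

### C. Expanders of Large Girth

Fix $d\ge3$, and let $n\to\infty$ through even values. A uniformly random $d$-regular graph exceeds any fixed girth with probability bounded away from zero [14]. By Friedman's theorem [15], with probability tending to one it satisfies
$$
\|PM\|\le\frac{2\sqrt{d-1}+0.1}{d}<\min\Big\{1,\frac3{\sqrt d}\Big\}. \tag{2}
$$
Hence there are arbitrarily large $d$-regular graphs that satisfy (2) and exceed any prescribed girth.

## V. Degree-Induced Fundamental Limits on the Cascade Gain

### A. Networks without Time-Delay

**Theorem 1.** *Every $L\in\mathbb L_0(n,d)$ satisfies*
$$
\gamma_0(L)\ge\frac1{d-1}-\frac{4+3\log_2n}{n}.
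$$
*Moreover, $\Gamma_0(d)=1/(d-1)$.*

### B. Networks with Time-Delay

A small gain makes each $e_i$ an approximate eigenvector of $\Sigma$. Each eigenvalue of $\Sigma$ can arise from two eigenvalues of $L$, so we associate a quadratic polynomial with it.

For $\ell\in(0,\bar\psi]$, let $x_\ell^-\le z^*\le x_\ell^+$ be the solutions of $\psi(x)=\ell$ in $(0,p)$. Define
$$
q_\ell(x)=(x-x_\ell^-)(x-x_\ell^+),\qquad \rho_\ell=q_\ell(0),
$$
and define the analytic function $H_\ell$ by
$$
1-\frac{\psi(x)}\ell=\frac{q_\ell(x)}{\rho_\ell}H_\ell(x). \tag{3}
$$

**Lemma 2.** *The following hold uniformly in $\ell\in(0,\bar\psi]$.*

*(i) We have $\ell/C\le\rho_\ell\le C\ell$ and $x_\ell^-\le C\ell$. On $[0,p]$, the function $H_\ell$ takes values in $[1/2,3/2]$, and $1/H_\ell$ is concave.*

*(ii) For every Laplacian $L$ with $\lambda_n<p$, the induced $1$- and $\infty$-norms of $H_\ell(L)$ and $H_\ell(L)^{-1}$ are at most $C$.*

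*(iii) If $0<\ell'\le\ell$, the affine function $q_\ell-q_{\ell'}$ takes values in $[0,C(\ell-\ell')]$ on $[0,p]$.*

*(iv) For $x\in[0,p]$,*
$$
H_\ell(x)\ge1-\frac{\psi(x)}4-\frac{(x-x_\ell^-)_++(x-x_\ell^+)_+}{3p}.
$$

Uniformity as $\ell\to0$ lets us treat networks that are almost disconnected or almost unstable. The next theorem is our main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\tau>0$ and $L\in\mathbb L_\tau(n,d)$,*
$$
d^2\gamma_\tau(L)\ \ge\ \kappa-C\Big(\frac1{\sqrt d}+\frac{d^2}n\Big).
$$
*Suppose further that a sequence of such networks has $d\to\infty$, $n/d^2\to\infty$, and $d^2\gamma_\tau(L)\to\kappa$. Then an agent $k$ of least variance satisfies*
$$
\sigma_k^2/(b^2\tau)\to\underline f,\qquad \tau l_{kk}\to z^*.
$$

Thus optimizing the gain alone forces the least noisy agent to approach the smallest possible variance, and it fixes that agent's total link weight.

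## VI. Tuned Networks and the Best Achievable Risk

### A. Single-Step Updates on Tuned Networks

**Definition 2.** For $\tau>0$, a $d$-regular network is *tuned* if every edge has weight $z^*/(d\tau)$.

A tuned network is stable because $\tau\lambda_n\le2z^*<\pi/2$. Its covariance has an exact random-walk representation.

**Lemma 3.** *There is a probability distribution $(\nu_t)_{t\ge2}$, with $\nu_2=\kappa$ and $\nu_3=(z^*)^2/6$, such that every tuned network satisfies*
$$
\Sigma=b^2\tau\underline f\,(I-\Pi)^\dagger,\qquad \Pi=\sum_{t\ge2}\nu_tP^t .
$$

Without delay, the same graph has covariance proportional to $(I-P)^\dagger$. Tuning replaces the simple random walk by one that takes at least two steps at a time. This spreads an agent's influence over about $d^2$ others.

For an observed set $\mathcal I$ and $j\notin\mathcal I$, write
$$
\mathbb E[\bar y_j\mid\bar y_{\mathcal I}]=\sum_{k\in\mathcal I}G^{\mathcal I}_{jk}\,\bar y_k .
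$$
The number $G^{\mathcal I}_{jk}$ is the coefficient in the single-step mean update of [1, Thm. 3] when $k$ is observed last.

**Theorem 3.** *Let $d\ge10$. Consider a tuned network of girth at least seven that satisfies (2). If $n-|\mathcal I|\ge d^4$, then for all $k\in\mathcal I$ and $j\notin\mathcal I$,*
$$
G^{\mathcal I}_{jk}=O(d^{-3})+\frac1{d^2}\begin{cases}(z^*)^2/3,&\operatorname{dist}(j,k)=1,\\ \kappa,&\operatorname{dist}(j,k)=2,\\ 0,&\operatorname{dist}(j,k)\ge3.\end{cases}
$$
*In addition, $\Sigma\preceq(1-9/d)^{-1}b^2\tau\underline f\,M$.*

To leading order, earlier failures do not change the effect of a new one. Under these hypotheses, $m$ deviations of magnitude at most $y_f$ move any unobserved mean by at most $m(\kappa+O(1/d))y_f/d^2$. For large $d$, a failure moves the mean of a second neighbor about $4.6$ times as much as that of a direct neighbor.

### B. Best Achievable Gain and Risk

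**Theorem 4.** *For every $\tau>0$ and $d\ge3$,*
$$
\Gamma_\tau(d)\le\frac2{d(d-1)}=\frac2d\,\Gamma_0(d).
$$
*As $d\to\infty$,*
$$
\Gamma_\tau(d)=\frac{1+\sin z^*}{2d^2}\,\big(1+O(d^{-1/2})\big).
$$

Tuned expanders asymptotically minimize the conditional variance as well. This gives the best risk at every noise level.

**Corollary 1.** *As $d\to\infty$, uniformly in $b,\tau,y_f>0$ and $\varepsilon\in(0,1)$,*
$$
\mathfrak A^*_\tau(d)=\big(1+O(d^{-1/2})\big)\,F_\varepsilon\Big(\frac{\kappa y_f}{d^2},\ b\sqrt{\tau\underline f}\Big).
$$
*For every fixed $d\ge3$,*
$$
\mathfrak A^*_0(d)=\frac{y_f}{d-1},\qquad \limsup_{\tau\downarrow0}\mathfrak A^*_\tau(d)\le\frac2d\,\mathfrak A^*_0(d).
$$

The best risk is therefore discontinuous at zero delay. This is possible because the weights are redesigned for each $\tau$ and grow like $1/\tau$. Without delay, scaling up the weights removes the variance but leaves the gain unchanged.

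## VII. Cascades One Delay after the Failure

The risk in [1] compares agents at a common instant. To see whether the improvement persists, consider the stationary process and define
$$
\hat\gamma_\tau(L)=\max_{j\ne k}\Big|\mathbb E\big[y^{(j)}_{t+\tau}\,\big|\,y^{(k)}_t=1\big]\Big|.
$$

**Theorem 5.** *Let $\tau>0$ and $n\ge d(d-1)(4+3\log_2n)$. Every $L\in\mathbb L_\tau(n,d)$ satisfies*
$$
\gamma_\tau(L)+\hat\gamma_\tau(L)\ge\frac1{4d}.
$$
*For the networks of Theorem 3 with $n\ge d^4$,*
$$
\hat\gamma_\tau(L)=\frac{1-\sin z^*}{z^*d}+O(d^{-2}),\qquad \frac{1-\sin z^*}{z^*}\approx0.4416 .
$$

Consequently, in every large network with simultaneous gain of order $d^{-2}$, a snapshot understates the gain one delay later by a factor of order at least $d$.

## VIII. Case Studies

*Mistuned Expander:* Take the graphs of Theorem 3 with $n\ge d^4$ and edge weights $a/(d\tau)$, where $a\in(0,p)$ is fixed. By (2), they are stable for large $d$. Taylor expansion gives
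$$
\frac{\Sigma}{b^2\tau}=f(a)M-af'(a)PM+\tfrac12a^2f''(a)P^2M+PRP^2,\qquad \|R\|=O_a(1).
$$
Since $\|Pe_j\|\|P^2e_k\|=O(d^{-3/2})$,
$$
\gamma_\tau(L)=\frac{|1-a\sec a|}{d}+O_a(d^{-3/2}).
$$
The leading term vanishes only at $a=z^*$. Delay without tuning does not give the improved order.

*Star Graph:* A star with edge weight $w$ has nonzero eigenvalues $w$ and $nw$. By the intermediate value theorem, some $w\in(0,p/(n\tau))$ satisfies $\psi(\tau w)=\psi(n\tau w)$. Then $\Sigma$ is a multiple of $M$, and the gain is $1/(n-1)$. Hence the maximum degree in Theorem 2 cannot be replaced by the average degree.

## IX. Conclusion

In large networks of maximum degree $d$, a positive delay lowers the best simultaneous cascade gain from $1/(d-1)$ to asymptotically $\kappa/d^2$. Tuned expanders attain this limit together with the asymptotically smallest variance. A gain of order $1/d$ returns one delay later, so snapshot assessments should be accompanied by lagged ones. We have not determined $\Gamma_\tau(d)$ exactly for fixed $d$, the best constant when $n$ is comparable to $d^2$, or the best constant in the lower bound of Theorem 5.

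## Appendix

### Proof of Theorem 1

By scaling, assume that $\Sigma=L^\dagger$ and that the largest weighted degree is $l_{kk}=1$. Write $\gamma=\gamma_0(L)$, and assume $\gamma\le1$, since otherwise the lower bound is immediate. The identity $(L\Sigma)_{kk}=1-1/n$ gives $(1-\gamma)\sigma_k^2\le1$.

Put $s=1/(d-1)$ and $h(j)=s^{\operatorname{dist}(k,j)}$. Let $E_t$ be the total weight between the spheres of radii $t$ and $t+1$ about $k$. Then $E_0=1$ and $E_{t-1}+E_t\le d(d-1)^{t-1}$. Therefore
$$
(1+s^2)\sum_{t\ge0}s^{2t}E_t\le1+\sum_{t\ge1}d(d-1)^{t-1}s^{2t}=\frac{1+s^2}{1-s},
$$
so $h^\top Lh=(1-s)^2\sum_ts^{2t}E_t\le1-s$.

Each sphere of positive radius contributes at most $3/2$ to $\mathbf 1^\top h$. Those beyond radius $\lfloor\log_2n\rfloor$ together contribute at most $1$. Thus $\bar h=\mathbf 1^\top h/n\le(2+\frac32\log_2n)/n$. By Cauchy–Schwarz,
$$
(1-\bar h)^2=(h^\top Me_k)^2\le(h^\top Lh)\,\sigma_k^2 .
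$$
It follows that $(1-\gamma)(1-2\bar h)\le1-s$, and hence $\gamma\ge s-2\bar h$.

For the upper bound we prove a statement that is used again for Theorem 4. Let $\Pi=\sum_{t\ge1}\nu_tP^t$, where $\nu$ is any probability distribution on the positive integers. On a graph satisfying (2),
$$
(I-\Pi)^\dagger=\sum_{t\ge0}u_tP^tM,
$$
where $u_t\in[0,1]$ is the probability that a renewal process with increments distributed as $\nu$ has a renewal at time $t$.

Let the girth tend to infinity with $d$ fixed. For each fixed $t$, the entries of $P^t$ eventually equal the transition probabilities at the same distance on the infinite $d$-regular tree. By (2), the tail of the series is uniformly small. The entries of $(I-\Pi)^\dagger$ therefore converge uniformly to the Green function of the tree walk sampled at the renewal times.

The ratio of an off-diagonal to a diagonal Green function is a hitting probability. Hence *the gain converges to the largest probability that the sampled tree walk hits a given vertex other than its start.* For $\nu_1=1$, this probability is $(d-1)^{-t}$ at distance $t$. The limiting gain is then $1/(d-1)$. $\square$

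### Proof of Lemma 2

Let $\mathcal Z=-p+4p\mathbb Z$. The cotangent expansion gives $\psi(x)=\sum_{\zeta\in\mathcal Z}4x/(x-\zeta)$, summed symmetrically. Taking the second divided difference at $x_\ell^-,x_\ell^+,x$ yields
$$
\ell-\psi(x)=q_\ell(x)\sum_{\zeta\in\mathcal Z}\frac{4\zeta}{q_\ell(\zeta)(\zeta-x)}.
$$
Evaluating at $x=0$ and comparing with (3), we obtain
$$
\frac\ell{\rho_\ell}=\sum_\zeta\frac4{q_\ell(\zeta)},\qquad H_\ell(x)=\mathbb E\,\frac1{1-x/Z}, \tag{4}
$$
where $\mathbb P(Z=\zeta)$ is proportional to $1/q_\ell(\zeta)>0$.

(i) For $x\in[0,p]$ and $\zeta\in\mathcal Z$, we have $1-x/\zeta\in[2/3,2]$. Thus $q_\ell(\zeta)/\zeta^2\in[4/9,4]$, and the bounds follow from (4) and $x_\ell^+\ge z^*$. The function $1/H_\ell$ is a weighted harmonic mean of positive affine functions, so it is concave. Its derivative is uniformly bounded on $[0,p]$.

(ii) On the disc $|x-p|\le3p/2$, we have $\operatorname{Re}(1-x/\zeta)\ge1/6$ and $|1-x/\zeta|\le7/2$. Hence $|H_\ell|\le C$ and $\operatorname{Re}H_\ell\ge1/C$ there. By Cauchy's estimate, the coefficient of $s^t$ in $H_\ell(p-ps)^{\pm1}$ has modulus at most $C(2/3)^t$. Now substitute for $s$ the matrix $I-L/p$, which is doubly stochastic because $l_{ii}\le\lambda_n<p$.

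(iii) Let $\ell<\bar\psi$. Differentiating $q_\ell(x_\ell^\pm)=0$ and using (3) gives
$$
(\partial_\ell q_\ell)(x_\ell^\pm)=-\frac{q_\ell'(x_\ell^\pm)}{\psi'(x_\ell^\pm)}=\frac{\rho_\ell}{\ell H_\ell(x_\ell^\pm)}.
$$
Thus $\partial_\ell q_\ell$ is a secant line of a positive concave function whose values and slopes are uniformly bounded. Such a line takes values in $[0,C]$ on $[0,p]$. Integrate in $\ell$.

(iv) For $\alpha,\beta\in[0,p]$, define $H(x;\alpha,\beta)$ by the expectation in (4), with weights proportional to $1/((\zeta-\alpha)(\zeta-\beta))$. Then
$$
\partial_\alpha H=\operatorname{Cov}\Big(\frac1{1-x/Z},\frac1{Z-\alpha}\Big).
$$
Both variables are nondecreasing functions of $1/Z$, so this covariance is nonnegative. Their ranges have lengths at most $1$ and
$$
\frac1{p+\alpha}+\frac1{3p-\alpha}\le\frac4{3p},
$$
respectively. A covariance is at most a quarter of the product of these lengths. Hence $0\le\partial_\alpha H\le1/(3p)$, and the same holds for $\partial_\beta H$.

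Finally, put $S(x)=\sum_\zeta(\zeta-x)^{-2}=\frac14\sec^2\frac{p-x}2$. Then
$$
H(x;x,x)=1+\frac{xS'(x)}{2S(x)}=1-\frac{\psi(x)}4 .
$$
Moving $(\alpha,\beta)$ from $(x,x)$ to $(x_\ell^-,x_\ell^+)$ proves (iv). $\square$

### Proof of Theorem 2

Replace $L$ by $\tau L$ and $\Sigma$ by $\Sigma/(b^2\tau)$. Then $\Sigma=K^\dagger$, where $K=\psi(L)$. Write $L=\operatorname{diag}(a_i)-W$, with $W=[w_{ij}]$ nonnegative and $a_i<p$.

Put $\gamma=\gamma_\tau(L)$, $\delta=d^{-1/2}$, and $\eta=\delta+d^2/n$. We may assume that $\eta$ is below a small absolute constant and that $\gamma\le d^{-2}$. Then
$$
g:=\gamma+1/n\le2/d^2.
$$

Since $\Sigma\succeq\underline fM$, the numbers $\ell_i=(1-1/n)/\sigma_i^2$ lie in $(0,\bar\psi]$. Let $\ell=\max_i\ell_i$. We write $q_i,\rho_i,H_i,x_i^\pm$ for the objects at level $\ell_i$, and put $S_i=x_i^-+x_i^+$. Define
$$
u_i=(\ell_i\Sigma-M)e_i,\qquad v_i=q_i(L)e_i .
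$$
We have $u_i(i)=0$, $\|u_i\|_\infty\le g$, and $\mathbf 1^\top v_i=\rho_i$. Expanding $q_i(L)$ gives
$$
v_i(i)=q_i(a_i)+\sum_jw_{ij}^2,\qquad v_i(j)=(W^2)_{ij}+(S_i-a_i-a_j)w_{ij}\quad(j\ne i). \tag{5}
$$
Thus $v_i$ is supported on at most $d^2+1$ agents and is nonnegative outside $N[i]$.

**Step 1: Uniform estimates.** By (3),
$$
Ku_i=\frac{\ell_i}{\rho_i}H_i(L)Mv_i,\qquad Ke_i=\ell_ie_i-\frac{\ell_i}{\rho_i}H_i(L)v_i. \tag{6}
$$
Let $\Lambda$ be the induced $1$-norm of $K$, which equals its induced $\infty$-norm. The first identity and Lemma 2(i),(ii) give $\|v_i\|_\infty\le C(\Lambda g+\ell/n)$. Since $v_i$ has at most $d+1$ negative entries,
$$
\|v_i\|_1\le\rho_i+2(d+1)\|v_i\|_\infty .
$$
The second identity now gives $\Lambda\le C\ell+Cd(\Lambda g+\ell/n)$. As $dg\le2/d$ is small, $\Lambda\le C\ell$. Therefore, for every $i$,
$$
\|v_i\|_\infty\le C\ell/d^2,\qquad \|v_i\|_1\le\rho_i+C\ell/d. \tag{7}
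$$

Next, $|\ell_i(L\Sigma)_{ij}+w_{ij}|=|(Lu_i)(j)|\le2pg$ for $i\ne j$. Since $L\Sigma$ is symmetric, the same bound holds with $\ell_j$ in place of $\ell_i$. Eliminating $(L\Sigma)_{ij}$ gives
$$
w_{ij}|\ell_i-\ell_j|\le C\ell/d^2. \tag{8}
$$

Call an agent $k$ *quiet* if $\ell_k\ge(1-\delta)\ell$. In Steps 2–4, fix any quiet $k$ and put
$$
v=v_k,\qquad r=\frac{v^\top Lv}{\|v\|^2}.
$$
Cauchy–Schwarz gives
$$
\|v\|^2\ge\frac{\rho_k^2}{d^2+1}\ge\frac{\ell^2}{Cd^2},\qquad \|Mv\|^2=\|v\|^2-\frac{\rho_k^2}n\ge(1-C\eta)\|v\|^2. \tag{9}
$$

**Step 2: Approximate positivity.** We claim that
$$
v^\top q_k(L)v\ge-C\delta\ell\,\|v\|^2. \tag{10}
$$
By Lemma 2(iii), it suffices to prove this with $q_\ell$ in place of $q_k$. The same lemma lets us write
$$
q_\ell(x)-q_i(x)=\alpha_ix+\beta_i(p-x),
$$
where $\alpha_i,\beta_i\ge0$ and $|\alpha_i-\alpha_j|+|\beta_i-\beta_j|\le C|\ell_i-\ell_j|$. Hence
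$$
v^\top q_\ell(L)v=\sum_{i,j}v(i)v(j)v_i(j)+v^\top L\operatorname{diag}(\alpha)v+v^\top(pI-L)\operatorname{diag}(\beta)v .
$$

A term of the first sum can be negative only if $i\in N[k]$, $j\in N[k]$, or $j\in N[i]$. There are $O(d^3)$ such pairs in the support of $v$. By (7) and (9), the sum is at least $-C\ell^3/d^3\ge-C\ell\|v\|^2/d$.

Each remaining term has the form $v^\top XDv$. Here $X\succeq0$, $|X_{ij}|=w_{ij}$ for $i\ne j$, and $D$ is diagonal and nonnegative. We have
$$
v^\top XDv=(D^{1/2}v)^\top X(D^{1/2}v)+\frac12\sum_{i,j}X_{ij}v(i)v(j)\big(\sqrt{D_{ii}}-\sqrt{D_{jj}}\big)^2 .
$$
This is at least $-\frac12\|v\|^2\max_i\sum_jw_{ij}|D_{ii}-D_{jj}|$, which by (8) is at least $-C\ell\|v\|^2/d$. This proves (10).

**Step 3: A lower bound on the gain.** Let $\Omega=\rho_kH_k(L)^{-1}-q_k(L)$. By (3) and (6),
$$
\Omega=\frac{\rho_k}{\ell_k}H_k(L)^{-1}K\succeq0,\qquad \Omega u_k=Mv .
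$$
Cauchy–Schwarz for the form $\Omega$ gives
$$
\|Mv\|^4=(v^\top\Omega u_k)^2\le(v^\top\Omega v)(u_k^\top v)\le(v^\top\Omega v)\,g\,\|v\|_1 ,
$$
where we used $Mu_k=u_k$. Concavity of $1/H_k$, Jensen's inequality, and (10) give
$$
v^\top\Omega v\le\Big(\frac{\rho_k}{H_k(r)}+C\delta\ell\Big)\|v\|^2 .
$$
Together with (7), (9), and $\ell\le C\rho_k$, these inequalities yield
$$
g\ge(1-C\eta)\,H_k(r)\,\frac{\|v\|^2}{\rho_k^2}. \tag{11}
$$
This already gives the order $d^{-2}$. To obtain the constant, we must locate $r$.

**Step 4: A first bound on $r$.** Since $L$ commutes with $q_k(L)$,
$$
Lv=a_kv-\sum_jw_{kj}v_j-\sum_jw_{kj}(q_k-q_j)(L)e_j .
$$
The last sum has $1$-norm at most $C\ell/d$, by Lemma 2(iii) and (8). Also, $v^\top v_j\ge-C\ell^2/d^3$, because at most $2(d+1)$ of its terms are negative. By (7) and (9), $r\le a_k+C/d$.

Moreover, (5) and (7) give $q_k(a_k)\le C/d^2$, so $a_k\le x_k^++C/d$. Thus
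$$
r\le\min\{a_k,x_k^+\}+C/d. \tag{12}
$$

**Step 5: Choice of the agent.** We show that some quiet $k$ and some $\theta\in[0,1]$ satisfy
$$
r\le x_k^-+p\theta+C\delta,\qquad \frac{\|v\|^2}{\rho_k^2}\ge\frac{1-C\delta}{d^2(1-\theta/2)}. \tag{13}
$$

Call an agent $j$ *light* if $a_j\le(1+\delta)x_j^-$. If some quiet agent is light, then (9) and (12) give (13) with $\theta=0$.

Suppose that no quiet agent is light, and choose $k$ with $\ell_k=\ell$. Partition the agents at distance two from $k$ into two sets. An agent $i$ belongs to $V_1$ if it has exactly one common neighbor $j=j(i)$ with $k$, and to $V_2$ otherwise. Put
$$
\theta=\sum_{i\in V_2}v(i)^2/\|v\|^2.
$$
Counting paths of length two gives $|V_1|+2|V_2|\le d^2$. By (7) and weighted Cauchy–Schwarz,
$$
(\rho_k-C\ell/d)^2\le\Big(\sum_{i\in V_1\cup V_2}v(i)\Big)^2\le d^2(1-\theta/2)\|v\|^2 .
$$
This proves the second part of (13).

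For the first part, take $i\in V_1$ and $j=j(i)$, so that $v(i)=w_{kj}w_{ji}$. Define
$$
\epsilon_i=(w_{kj}+w_{ji})\,\ell/d^2 .
$$
Since all weighted degrees are below $p$, we have $\sum_{i\in V_1}\epsilon_i\le2p\ell/d$.

Every $t\in N(i)\setminus\{j\}$ lies outside $N[k]$, so $v(t)\ge w_{kj}w_{jt}$. Using (5) for $v_j(i)$, we obtain
$$
\begin{aligned}
(Lv)(i)&\le a_iv(i)-w_{ij}v(j)-w_{kj}(W^2)_{ij}\\
&=(S_j-a_j)v(i)-w_{ij}v(j)-w_{kj}v_j(i)\\
&\le x_k^-v(i)+(x_j^+-a_j)_+\,v(i)+C\epsilon_i .
\end{aligned} \tag{14}
$$
The last line uses (7) and $x_j^-\le x_k^-$, which holds because $\ell_j\le\ell_k$. We next show that
$$
\sum_{i\in V_1}\big(x_{j(i)}^+-a_{j(i)}\big)_+\,v(i)\le C\delta\ell. \tag{15}
$$

*Terms with $j$ light.* Such a $j$ is not quiet, so (8) gives $w_{kj}\le C/(\delta d^2)$. Also, $a_j\le2x_j^-\le C\ell$. These terms total at most
$$
p\sum_{j\in N(k),\ j\text{ light}}w_{kj}a_j\le\frac{C\ell}{\delta d}=C\delta\ell .
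$$

*Terms with $j$ not light.* Here $a_j-x_j^-\ge\delta a_j/2$. By (5),
$$
(x_j^+-a_j)(a_j-x_j^-)=\sum_tw_{jt}^2-v_j(j).
$$
Because $N[k]\cap N[i]=\{j\}$, each $t\in N(j)$ lies outside $N[k]$ or outside $N[i]$. Accordingly, $w_{kj}w_{jt}\le v_k(t)$ or $w_{ij}w_{jt}\le v_i(t)$. In either case, (7) gives $w_{jt}^2v(i)\le Cw_{jt}\epsilon_i$. We also have $|v_j(j)|v(i)\le Ca_j\epsilon_i$, since $w_{ji}\le a_j$. Summing over $t$ and dividing by $a_j-x_j^-$ gives
$$
(x_j^+-a_j)_+\,v(i)\le C\epsilon_i/\delta .
$$
These terms also total at most $C\delta\ell$, which proves (15).

For $i\in V_2$, we use
$$
(Lv)(i)\le p\,v(i)+\sum_{j\in N(k)}w_{ij}|v(j)| .
$$
The last terms sum over $i$ to at most $C\ell/d$. Finally, the agents in $N[k]$ contribute at most $Cd\|v\|_\infty^2$ to $v^\top Lv$. Combining these bounds with (14) and (15),
$$
v^\top Lv\le(x_k^-+p\theta)\|v\|^2+C\delta\ell\|v\|_\infty .
$$
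By (7) and (9), $\ell\|v\|_\infty\le C\|v\|^2$. This completes (13).

**Step 6: Conclusion.** For the agent just chosen, Lemma 2(iv), (12), and (13) give
$$
H_k(r)\ge1-\psi(r)/4-\theta/3-C\delta .
$$
Substituting this and (13) into (11), we obtain
$$
d^2\gamma\ge\frac{1-\psi(r)/4-\theta/3}{1-\theta/2}-C\eta
\ge\kappa+\frac{\bar\psi-\psi(r)}4+\Big(\frac\kappa2-\frac13\Big)\theta-C\eta. \tag{16}
$$
Since $\kappa>2/3$, both middle terms are nonnegative. The lower bound follows.

If $\eta\to0$ and $d^2\gamma\to\kappa$, then (16) forces $\theta\to0$ and $r\to z^*$. By (13), $x_k^-\to z^*$, so $\ell\to\bar\psi$. An agent $i$ of least variance therefore has $\sigma_i^2\to\underline f$, and both roots of $q_i$ tend to $z^*$. Since $q_i(a_i)\le C/d^2$, it follows that $a_i\to z^*$. $\square$

### Proof of Lemma 3

For a tuned network, $\tau L=z^*(I-P)$. Equation (3) at $\ell=\bar\psi$ gives
$$
1-\frac{\psi(z^*(1-s))}{\bar\psi}=s^2H_{\bar\psi}(z^*(1-s))=:\sum_{t\ge2}\nu_ts^t .
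$$
The radius of convergence exceeds one. Setting $s=1$ gives $\sum_t\nu_t=1$, and Lemma 1 gives the formula for $\Sigma$.

By (4), $\nu_{t+2}$ is a positive multiple of
$$
\sum_{\zeta\in\mathcal Z}\frac{(-1)^t\zeta}{(\zeta-z^*)^{t+3}} .
$$
For even $t$, every term is positive. For odd $t$, pair $\zeta=-y$ with $\zeta=y+2p$, where $y=p,5p,9p,\dots$. The first term of each pair is positive. It dominates the second because $z^*<p/2$ and
$$
\Big(\frac{y+2p-z^*}{y+z^*}\Big)^{t+3}\ge1+\frac{4p}{y+p/2}\ge\frac{y+2p}y .
$$
Thus all $\nu_t$ are nonnegative. The values of $\nu_2$ and $\nu_3$ follow from $(\log\psi)''(z^*)=-(1+\sin z^*)/(z^*)^2$ and $(\log\psi)'''(z^*)=1/z^*$. $\square$

### Proof of Theorem 3

Let $A_t$ be the indicator matrix of distance $t$. Girth at least seven implies
$$
d^2P^2=dI+A_2,\qquad d^3P^3=(2d-1)A_1+A_3 .
$$
Hence $P^3\le(2/d)P+d^{-3}\mathbf 1\mathbf 1^\top$ entrywise. Multiplying by $P$ shows that the off-diagonal entries of $P^4$, and all entries of $P^5$, are at most $5/d^3$. The latter bound passes to all higher powers because $P$ is stochastic. Thus, for $j\ne k$,
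$$
\Pi_{jk}=\nu_2(P^2)_{jk}+\nu_3(P^3)_{jk}+O(d^{-3}),\qquad (\Pi^2)_{jk}\le5/d^3. \tag{17}
$$
We also have $\|\Pi e_j\|\le\|P^2e_j\|\le\sqrt2/d$ and $\|\Pi M\|\le9/d$. The last inequality and Lemma 3 give the bound on $\Sigma$.

Let $U$ be the unobserved set, $\mathbf 1_U$ its indicator, and $D=\operatorname{diag}(\mathbf 1_U)$. Let $h$ be the conditional mean of $\bar y$ given $\bar y_k=1$ and $\bar y_i=0$ for $i\in\mathcal I\setminus\{k\}$. Then $G^{\mathcal I}_{jk}=h(j)$.

The vector $h$ minimizes $h^\top(I-\Pi)h$ subject to the observations and $\mathbf 1^\top h=0$. Write $h=e_k+\phi$, where $\phi$ is supported on $U$ and $\mathbf 1^\top\phi=-1$. For some Lagrange multiplier $\lambda$,
$$
\phi=D\Pi e_k+D\Pi\phi-\lambda\mathbf 1_U. \tag{18}
$$
Projecting onto the zero-sum vectors supported on $U$ gives
$$
\|\phi\|\le|U|^{-1/2}+\sqrt2/d+\|\Pi\phi\|.
$$
In addition, $\|\Pi\phi\|\le(9/d)\|\phi\|+n^{-1/2}$. Since $|U|\ge d^4$ and $d\ge10$, we get $\|\phi\|\le C/d$ and $\|\Pi\phi\|\le C/d^2$. Summing (18) over $U$ yields
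$$
|\lambda|\le2/|U|+\|\Pi\phi\|/\sqrt{|U|}\le C/d^4 .
$$
Substituting (18) into itself,
$$
h(j)=\Pi_{jk}+(\Pi D\Pi)_{jk}+(\Pi e_j)^\top D\Pi\phi+O(d^{-4}).
$$
The second term lies in $[0,(\Pi^2)_{jk}]$, because $\Pi$ is entrywise nonnegative. The third is $O(d^{-3})$ by Cauchy–Schwarz. Now apply (17). $\square$

### Proof of Theorem 4

Theorem 2 gives $d^2\Gamma_\tau(d)\ge\kappa-Cd^{-1/2}$. Theorem 3 with $|\mathcal I|=1$ and Section IV-C give $d^2\Gamma_\tau(d)\le\kappa+C/d$ for $d\ge10$.

For fixed $d\ge3$, apply the last part of the proof of Theorem 1 to the distribution in Lemma 3. Since $\nu_1=0$, the sampled walk can hit a new vertex only if the simple walk is there at some time $t\ge2$. From distance at least two, this has probability at most $(d-1)^{-2}$. From distance one, conditioning on the first step gives
$$
\frac1d\cdot\frac1{d-1}+\frac{d-1}d\cdot\frac1{(d-1)^2}=\frac2{d(d-1)},
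$$
which is the larger of the two bounds. $\square$

### Proof of Corollary 1

For $\tau>0$, the inequality $\Sigma\succeq b^2\tau\underline fM$ bounds every conditional variance from below:
$$
\min_{s\in\mathbb R}(e_j-se_k)^\top\Sigma(e_j-se_k)\ge b^2\tau\underline f\,\frac{n-2}{n-1}.
$$
Apply this to a pair attaining $\gamma_\tau(L)$, and use Theorem 2. Monotonicity and homogeneity of $F_\varepsilon$ give the asymptotic lower bound. The two conclusions of Theorem 3 give the upper bound in the same way.

For $\tau=0$, the worst-pair risk is at least $y_f\gamma_0(L)$, and it tends to this value when $L$ is scaled up. Theorem 1 then gives $\mathfrak A_0^*(d)$. Finally, for fixed $d$, tuned networks satisfying (2) have variances $O_d(b^2\tau)$, uniformly in $n$. The construction for Theorem 4 and continuity of $F_\varepsilon$ give the last assertion. $\square$

### Proof of Theorem 5

The nonzero modes of (1) are independent and satisfy $\mathrm d\xi_t=-\lambda\xi_{t-\tau}\,\mathrm dt+b\,\mathrm d\beta_t$, with $\beta_t$ a scalar Brownian motion. Itô's formula and stationarity give the known identity $2\lambda\,\mathbb E[\xi_t\xi_{t-\tau}]=b^2$; see [2]. Thus $\mathbb E[y_{t+\tau}y_t^\top]=\frac12b^2L^\dagger$.

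Use the normalization in the proof of Theorem 2, and put $a=\max_ia_i$. Then
$$
\hat\gamma_\tau(L)=\max_{j\ne k}\frac{|L^\dagger_{jk}|}{2\sigma_k^2}.
$$

*Case 1: $a\le1/2$.* Here $\lambda_n\le1$. Since $f(x)\le2/x$ on $(0,1]$, we have $\sigma_k^2\le2L^\dagger_{kk}$. Theorem 1 and the hypothesis on $n$ give $\hat\gamma_\tau(L)\ge\gamma_0(L)/4\ge1/(4d)$.

*Case 2: $a>1/2$.* Let $T=\tan((pI-L)/2)$, so that $\frac12L^\dagger=T\Sigma$. The Taylor coefficients of the tangent and the entries of $pI-L$ are nonnegative. Hence $T$ is entrywise nonnegative and $T_{jk}\ge w_{jk}/2$. Its row sums equal $\tan(p/2)=1$. Therefore
$$
\frac{(T\Sigma)_{jk}}{\sigma_k^2}\ge T_{jk}-\gamma_\tau(L).
$$
Some edge has $w_{jk}\ge a/d$, which gives $\gamma_\tau(L)+\hat\gamma_\tau(L)\ge1/(4d)$.

For the tuned networks, $L^\dagger=(z^*)^{-1}\sum_{t\ge0}P^tM$. For $t\ge4$,
$$
|(P^tM)_{jk}|\le\|P^2e_j\|\,\|P^2e_k\|\,(3/\sqrt d)^{t-4},
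$$
and these bounds sum to $O(d^{-2})$. The terms with $t=0,2,3$ are $O(d^{-2})$ off the diagonal. Hence $L^\dagger_{jk}=P_{jk}/z^*+O(d^{-2})$ for $j\ne k$. Dividing by $2\sigma_k^2=2\underline f(1+O(1/d))$ proves the formula. $\square$
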